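# How Many Units Are Harmed, and Which? Minimax Rates in Event Studies with Gaussian Autoregressive Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the signs of heterogeneous treatment effects can be learned in the short-panel event study model of Botosaru and Liu (2025), with Gaussian shocks, a common treatment date, and nonparametric, nondegenerate random coefficients. With $p\ge4$ bounded moments, the minimax error for the share of units harmed depends on a variance ratio $\kappa$. It does not vanish if $\kappa=0$, has exact order $N^{-\kappa/2}(\log N)^{-1-p(2-\kappa)/4}$ if $0<\kappa<1$, and has order $N^{-1/2}$ if $\kappa\ge1$. With exponential tails and a Gaussian shock in the initial outcome, the minimax compound regret for predicting which units are harmed, under squared loss, is $N^{1-\beta(\gamma)+o(1)}$. Here $\gamma\in(0,1)$ is a second variance ratio and $\beta$ is the value of an extremal problem for subharmonic functions. The minimax absolute error of the unit-level probabilities is $N^{-\gamma/2+o(1)}$, which suggests $\beta(\gamma)=\gamma$. We prove instead that $\gamma/(1+\gamma)\le\beta(\gamma)<\gamma$.

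## 1 Introduction

Event studies trace the response to a policy over time. An average response does not reveal how many units lose from the policy, or which ones. Botosaru and Liu (2025) propose a model in which these questions can be asked. In its simplest form,

$$
Y_{it}=\rho_YY_{i,t-1}+\alpha_i+\sum_{j=0}^J\mathbf 1\{t=t_0+j\}\delta_{ij}+U_{it},\qquad \delta_{ij}=\rho_\delta\delta_{i,j-1}+\varepsilon_{ij},
$$

and the joint distribution of $(Y_{i0},\alpha_i,\delta_{i0})$ is nonparametric. They study the identification of this distribution. For estimation they assume Gaussian shocks and target posterior means, which Tweedie's formula delivers without deconvolution.

In this paper, we ask how far one can go beyond posterior means. For an effect $\psi_i$, such as $\delta_{ij}$, and a threshold $c$, we consider

$$
F=\mathbb P(\psi_i\le c),\qquad Q_i=\mathbb P(\psi_i\le c\mid Y_{i,0:T}).
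$$

With $c=0$, and larger outcomes preferred, these are the share of units harmed and the probability that unit $i$ is harmed.

Our first result gives the minimax rate for $F$ up to constants, over classes with bounded moments. The innovations $\varepsilon_{ij}$ smooth the distribution of the effects as the horizon grows, and the rate depends on the ratio $\kappa$ of this smoothing to the noise. With AR(1) effects and $\rho_\delta\neq0$, the share harmed cannot be estimated uniformly consistently on impact. It has a polynomial rate at later horizons and the rate $N^{-1/2}$ once $\kappa$ reaches one. A single estimator attains these rates without knowing the common parameters.

Our second result concerns compound risk relative to an oracle, the criterion used by Botosaru and Liu. Under exponential tails and a Gaussian shock in $Y_{i0}$, we characterize the exponent of the minimax regret for predicting $\mathbf 1\{\psi_i\le c\}$ under squared loss. The regret per unit exceeds the square of the minimax absolute error by a power of $N$. The excess comes from rare units whose data fall in a gap between two subpopulations.

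**Related literature.** Identification in this model builds on Arellano and Bonhomme (2012), and Botosaru and Liu (2026) extend it to covariate feedback. Gaussian deconvolution generally has logarithmic rates (Fan, 1991), and Xie (2026) shows that posterior quantiles inherit this ill-posedness.

Faster rates are known when the target is itself smoothed (Delaigle, 2007; Butucea and Comte, 2009). For scalar linear functionals with a known error law, Pensky (2017) obtains the parametric and polynomial regimes over Sobolev classes. Her upper and lower bounds in the polynomial regime differ by logarithmic factors. Closest to our paper, Kim and Sen (2026) find the leading minimax exponents for a scalar Gaussian-smoothed prior and for its posterior in weighted total variation.

Our exponents $\kappa/2$ and $\gamma/2$ are panel counterparts of those results. To our knowledge, the exact logarithmic factor, the regret exponent $\beta$, and the inequality $\beta(\gamma)<\gamma$ have no counterpart even in the scalar problem.

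Ratio optimality for dynamic panels is due to Liu, Moon, and Schorfheide (2020). For light-tailed priors, nearly parametric regret is known for posterior means (Jiang and Zhang, 2009; Chen and Wu, 2026) and polynomial functionals (Kang, Polyanskiy, and Teh, 2026). Our proofs follow the modulus-of-continuity approach of Donoho and Liu (1991). Polyanskiy and Wu (2019) use complex analysis to evaluate such moduli in other mixture problems.

Section 2 sets up the model, and Section 3 states the results. Section 4 applies them to the estimates of Botosaru and Liu, and Section 5 concludes. Appendix A contains the proofs.

## 2 Model and targets

### 2.1 Dynamic panel with autoregressive treatment effects

We observe $Y_i=(Y_{i0},\dots,Y_{iT})'$ for $i=1,\dots,N$, with $T$ fixed. The outcome equation of Section 1 holds for $t=1,\dots,T$, and the effects follow an AR($d$) process,

$$
\delta_{ij}=\rho_{\delta1}\delta_{i,j-1}+\dots+\rho_{\delta d}\delta_{i,j-d}+\varepsilon_{ij},\qquad j=d,\dots,J.
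$$

The random coefficients are $\lambda_i=(\alpha_i,\delta_{i0},\dots,\delta_{i,d-1})'$. The common parameters are $\theta=(\rho_Y,\rho_{\delta1},\dots,\rho_{\delta d},\sigma_U^2,\sigma_\varepsilon^2)'$.

**Assumption 2.1 (Model).**

(a) Units are i.i.d. The shocks $U_{it}\sim\mathcal N(0,\sigma_U^2)$, $t\ge1$, and $\varepsilon_{ij}\sim\mathcal N(0,\sigma_\varepsilon^2)$ are mutually independent and independent of $(Y_{i0},\lambda_i)$.

(b) $\theta$ lies in a known compact convex set $\Theta$ on which both variances are positive.

(c) $t_0\ge3$ and $T-t_0\ge J\ge d\ge1$.

The quasi-differences $R_{it}=Y_{it}-\rho_YY_{i,t-1}$ satisfy $R_i=W\lambda_i+\check U_i$ with $\check U_i\sim\mathcal N(0,\Sigma)$. The matrix $W$ has full column rank, $\Sigma$ is positive definite, and both are polynomial in $\theta$. Given $\theta$ and $Y_{i0}$, a sufficient statistic for $\lambda_i$ is the generalized least squares (GLS) coefficient

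$$
\widehat\lambda_i=\mathcal I^{-1}W'\Sigma^{-1}R_i=\lambda_i+\mathcal N(0,\mathcal I^{-1}),\qquad\mathcal I=W'\Sigma^{-1}W.
$$

Each of our two theorems uses one of the following classes.

**Assumption 2.2 (Moments).** For a given $p\ge4$, the law $G$ of $\xi_i=(Y_{i0},\lambda_i')'$ belongs to the class $\mathcal G_p$ of distributions with a density, $\mathbb E\|\xi_i\|^p\le M$, and $\operatorname{Var}(\xi_i)\succeq M^{-1}I$.

**Assumption 2.3 (Exponential tails).** $Y_{i0}=\mu_i+U_{i0}$, where $U_{i0}\sim\mathcal N(0,\sigma_U^2)$, and $U_{i0}$, $\zeta_i=(\mu_i,\lambda_i')'$ and the other shocks are mutually independent. The law $G$ of $\zeta_i$ belongs to the class $\mathcal G_e$ of distributions with a density, $\mathbb Ee^{\|\zeta_i\|/M}\le M$, and $\operatorname{Var}(\zeta_i)\succeq M^{-1}I$.

The constant $M\ge2$ is large enough that the standard normal law meets the moment bound with $M/2$ on the right side. The representation of $Y_{i0}$ holds if the outcome equation was already in force at $t=0$. It plays the role of the smoothness condition that Botosaru and Liu impose on the initial outcome.

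### 2.2 Two variance ratios

Let $\psi_i$ be a linear combination of $\delta_{i0},\dots,\delta_{iJ}$ with weights polynomial in $\theta$. Examples are $\delta_{ij}$ and the total effect on the outcome, $\sum_{m\le j}\rho_Y^{j-m}\delta_{im}$. Write $\psi_i=\ell'\lambda_i+\check\psi_i$, where $\check\psi_i$ is a linear combination of the $\varepsilon_{ij}$.

We assume throughout that $\ell\ne0$. Otherwise $F$ is a known function of $\theta$. Define

$$
\omega=\operatorname{Var}(\check\psi_i),\qquad v=\ell'\mathcal I^{-1}\ell,\qquad\kappa=\omega/v.\tag{1}
$$

Next let $\check\psi_i=k'\check U_i+\psi_i^\perp$ be the linear projection on $\check U_i$, and set $\ell_0=\ell-W'k$. Then $\psi_i=k'R_i+\ell_0'\lambda_i+\psi_i^\perp$. Define

$$
\omega_0=\operatorname{Var}(\psi_i^\perp),\qquad v_0=\ell_0'\mathcal I^{-1}\ell_0,\qquad\gamma=\frac{\omega_0}{\omega_0+v_0}.\tag{2}
$$

The denominator is the mean squared error of the best linear unbiased predictor of $\psi_i$. Thus $\gamma$ is the fraction of that error that would remain if $\lambda_i$ were known. Since $\sigma_U^2>0$, we have $0<\gamma<1$ exactly when $\omega>0$ and $\ell_0\ne0$.

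This holds for every $\delta_{ij}$ with $1\le j\le J$ when $d=1$ and $\rho_\delta\ne0$. Indeed, given $(R_i,\lambda_i)$, the vector $(\delta_{i1},\dots,\delta_{iJ})$ has a tridiagonal precision matrix with nonzero off-diagonal entries. Its inverse has no zero entry, so every conditional mean depends on $\delta_{i0}$.

## 3 Estimation and minimax rates

### 3.1 The share of units harmed

The statistic $X_i=\ell'\widehat\lambda_i$ adds Gaussian noise of variance $v$ to $\ell'\lambda_i$, while $\psi_i$ adds variance $\omega$. If $\omega\ge v$, we can supply the missing variance. If $\omega<v$, we must remove some, for which we use

$$
g(y)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\!\big[e^{\mathrm it(c-y)}\chi(t)\big]e^{(v-\omega)t^2/2}\,\frac{dt}t.\tag{3}
$$

This is the Gil-Pelaez inversion formula, as used by Dattner, Goldenshluger, and Juditsky (2011), with a special cutoff $\chi$. The cutoff equals one on $(0,B]$ and zero beyond $B+1/B$, where $e^{vB^2}=N(\log N)^{-p/2}$. In between it is complex valued and solves the $2\lceil p\rceil$ linear equations of Lemma A.4.

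**Algorithm 1 (Estimator of the share).**

1. From half of the units, compute the estimator $\widehat\theta$ of Lemma A.1 and the implied $\widehat\omega$ and $\widehat v$.
2. For the other units, compute $\widehat X_i$, the statistic $X_i$ evaluated at $\widehat\theta$.
3. If $\widehat\omega\ge(1-1/\log N)\widehat v$, let $\widehat F$ be the average of $\Phi\big((c-\widehat X_i)/(\widehat\omega-\widehat v)_+^{1/2}\big)$. Read this as $\mathbf 1\{\widehat X_i\le c\}$ when the denominator is zero.
4. Otherwise, let $\widehat F$ be the average of $g(\widehat X_i)$, with $g$ built from $(\widehat\omega,\widehat v)$, and truncate it to $[0,1]$. Report $1/2$ if $g$ is undefined.

**Theorem 3.1 (Exact rate for the share).** *Let Assumptions 2.1 and 2.2 hold. Fix $c$ and $\theta\in\Theta$ with $\ell\ne0$, and define*

$$
e_N=\begin{cases}1,&\kappa=0,\\ N^{-\kappa/2}(\log N)^{-1-p(2-\kappa)/4},&0<\kappa<1,\\ N^{-1/2},&\kappa\ge1.\end{cases}
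$$

*There is a constant $C$ such that, for all large $N$,*

$$
C^{-1}e_N\le\inf_{\widetilde F}\sup_{G\in\mathcal G_p}\mathbb E_{\theta,G}|\widetilde F-F|\le\sup_{G\in\mathcal G_p}\mathbb E_{\theta,G}|\widehat F-F|\le Ce_N.
$$

*The infimum is over all estimators, including those that know $\theta$.*

For $d=1$, $\rho_\delta\ne0$ and $\psi_i=\delta_{ij}$, formula (1) becomes

$$
\kappa_j=\frac{\sigma_\varepsilon^2}{(\mathcal I^{-1})_{22}}\sum_{m=1}^j\rho_\delta^{-2m}.
$$

This increases in $j$. Root-$N$ estimation is therefore possible exactly from the first horizon with $\kappa_j\ge1$ onward. The contrast between $R_{it_0}$ and the pre-treatment mean of $R_{it}$ shows that $(\mathcal I^{-1})_{22}\le\sigma_U^2t_0/(t_0-1)$. Hence, for $|\rho_\delta|\le1$, any sufficiently long window contains that horizon.

**Remark 3.1 (Ordinary least squares).** Botosaru and Liu treat the ordinary least squares (OLS) coefficient as sufficient. This would require $\Sigma$ to preserve the column space of $W$, which contains $\mathbf 1$. But $\Sigma\mathbf 1-\sigma_U^2\mathbf 1$ is nonzero and vanishes in its first $t_0+d-1$ coordinates, so it lies outside that space.

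For rules that use only $\theta$, the initial outcomes and the OLS coefficients, our lower bound proof applies with the OLS covariance in place of $\mathcal I^{-1}$. The loss can be polynomial. Take $d=1$, $\rho_\delta=1$, $\sigma_U^2=\sigma_\varepsilon^2$, $t_0=J=5$, $T=10$ and $\psi_i=\delta_{i1}$. Then $\kappa=144/125$ under GLS, which gives the root-$N$ rate, but $\kappa=18/35$ under OLS.

### 3.2 Compound regret for unit-level probabilities

Suppose that a rule reports $\widetilde Q_i$ for each unit and incurs the loss $\sum_i(\widetilde Q_i-\mathbf 1\{\psi_i\le c\})^2$. The oracle knows $(\theta,G)$ and reports $Q_i$. The regret is the difference between their risks, which equals $\sum_i\mathbb E(\widetilde Q_i-Q_i)^2$.

For $a\ge0$, let $V_a(y)=\frac12(a-|y|)_+^2$. Let $\mathcal S_a$ be the set of continuous subharmonic functions $u:\mathbb C\to\mathbb R$ such that, for all real $y$ and $\eta$,

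$$
u(y+\mathrm i\eta)\le\frac{\eta^2}2-V_a(y),\qquad u(y)\le-\frac12-\frac{V_a(y)}2.\tag{4}
$$

For $r\in\{1,2\}$, define

$$
\beta_r(\gamma)=\inf_{a\ge0,\ \eta\in\mathbb R,\ u\in\mathcal S_a}\left\{\frac{r\eta^2}{2(1-\gamma)}-r\,u(\mathrm i\eta)-\frac{(r-1)a^2}2\right\},\qquad\beta=\beta_2.\tag{5}
$$

**Theorem 3.2 (Minimax regret).** *Let Assumptions 2.1 and 2.3 hold. Fix $c$ and $\theta\in\Theta$ with $\ell\ne0$ and $0<\gamma<1$. For $r\in\{1,2\}$,*

$$
\inf_{\widetilde Q_{1:N}}\sup_{G\in\mathcal G_e}\sum_{i=1}^N\mathbb E_{\theta,G}|\widetilde Q_i-Q_i|^r=N^{1-\beta_r(\gamma)+o(1)}.
$$

*The lower bound holds for rules that know $\theta$. One rule that does not know $\theta$ attains the upper bound for both values of $r$.*

**Theorem 3.3 (The exponents).** *For every $\gamma\in(0,1)$,*

$$
\beta_1(\gamma)=\frac\gamma2,\qquad\frac\gamma{1+\gamma}\le\beta(\gamma)<\gamma.
$$

*Moreover, as $\gamma\uparrow1$,*

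$$
1-\beta(\gamma)\sim\frac2{\pi^2}(1-\gamma)\log^2\frac1{1-\gamma}.
$$

To interpret (5), consider a unit whose data have marginal density about $N^{-a^2/2}$. The function $N^u$ represents the modulus of the difference between two marginal densities, continued to complex arguments. The first constraint in (4) says that both densities come from probability distributions. The second says that $N$ observations cannot tell them apart.

Restricting (5) to $a=0$ gives the value $r\gamma/2$. Rare units therefore do not affect the exponent under absolute loss, but they determine it under squared loss. As $\gamma\uparrow1$, the regret exponent $1-\beta(\gamma)$ exceeds $1-\gamma$ by an unbounded factor.

Since $\beta>0$, the regret is still negligible whenever the oracle risk is of order $N$. Unlike the regret for posterior means, however, it is a fixed power of $N$ in the worst case.

## 4 Empirical example: recession and unemployment

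For U.S. counties, Botosaru and Liu use $d=2$ and $t_0=J=5$. They report $\rho_Y=0.845$, $(\rho_{\delta1},\rho_{\delta2})=(0.306,-0.061)$, $\sigma_U^2=0.431$ and $\sigma_\varepsilon^2=0.276$. We treat these estimates as the true values. In this design,

$$
\frac{\|\ell\|^2}{\sigma_U^{-2}+(\rho_{\delta1}^2+2\rho_{\delta2}^2)/\sigma_\varepsilon^2}\le v\le\sigma_U^2\left(\|\ell\|^2+\frac{(\mathbf 1'\ell)^2}4\right).
$$

The upper bound uses contrasts with the pre-treatment mean. The lower bound follows by revealing $\alpha_i$ and $\delta_{i2},\dots,\delta_{i5}$.

For the direct effect $\delta_{i2}$, these bounds give $\kappa>5$. For the total effect on unemployment, they give $0.24<\kappa<0.43$ at horizon 2 and $\kappa>1.6$ at horizon 4. At horizons 0 and 1, $\kappa=0$. All three regimes of Theorem 3.1 thus occur in this application.

## 5 Conclusion

Gaussian autoregressive effects make the signs of individual effects learnable at polynomial rates in a short panel. The ratio $\kappa$ determines the rate for the share harmed, and $\gamma$ determines the regret for predicting who is harmed.

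These gains rely on the normality of $\varepsilon_{ij}$, and we have not treated covariates, time effects or staggered adoption. Theorem 3.2 is sharp up to $N^{o(1)}$, and we do not have a closed form for $\beta$. The rule that attains it searches over a large finite net and is not meant for computation.

## Appendix A: Proofs

We drop the unit index where possible. Constants $C$ may change from line to line and do not depend on $N$ or $G$. We write $\varphi$ for the standard normal density, $P_{\theta,G}$ for the law of $Y$, and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

### A.1 Preliminaries

**Lemma A.1 (Common parameters).** *Under Assumption 2.1 and either Assumption 2.2 or 2.3, there is a Lipschitz map $\vartheta$ into $\Theta$ with $\vartheta(\operatorname{Var}_{\theta,G}Y)=\theta$. Applied to the sample covariance of $n$ units, it gives an estimator with $\mathbb E\|\widehat\theta-\theta\|^2\le C/n$. Also, $\|\theta-\theta'\|\le CH(P_{\theta,G},P_{\theta',G'})$.*

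**Proof.** Let $S$ be the residual covariance matrix of $(Y_1,Y_2)$ after projection on $(1,Y_0)$. Let $s\ge1/M$ be the residual variance of $\alpha$. Then

$$
S_{11}=\sigma_U^2+s,\qquad S_{12}=\rho_YS_{11}+s,\qquad\det S=S_{11}^2-s^2.
$$

Taking the positive root gives $s$, and then $\sigma_U^2$ and $\rho_Y$. See Bun, Carree, and Juodis (2017) on the role of this sign restriction. Next,

$$
\operatorname{Cov}(R_{t_0+j}-R_1,\,R_{t_0+m}-R_2)=\operatorname{Cov}(\delta_j,\delta_m)+\sigma_U^2\mathbf 1\{j=m\}.
$$

The regression of $\delta_d$ on $\delta_0,\dots,\delta_{d-1}$ gives the remaining parameters.

These formulas are smooth near the compact set of covariance matrices generated by $\theta\in\Theta$ and $M^{-1}I\preceq\operatorname{Var}(\xi)\preceq CI$. They are therefore Lipschitz on that set. Take a Lipschitz extension and project it on $\Theta$.

The last two claims follow from the bounded fourth moments and the inequality $|\int q\,d(P-P')|^2\le2H^2(P,P')\int q^2\,d(P+P')$. ∎

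**Lemma A.2 (Overlap).** *If $dP_\pm=(1\pm m)\,dP_0$ and $\int m^2dP_0\le C/N$, then $\int\min(dP_+^{\otimes N},dP_-^{\otimes N})$ is bounded away from zero for large $N$.*

**Proof.** By Le Cam's inequality, it is at least $\frac12(\int\sqrt{1-m^2}\,dP_0)^{2N}\ge\frac12(1-C/N)^{2N}$. ∎

**Lemma A.3 (Interpolation).** *Consider a family of functions $q$ on $\mathbb R^n$ whose derivatives of each order, including order zero, are uniformly bounded. For each $\epsilon>0$,*

$$
|q(x)|\le C_\epsilon\Big(\int_{\|x'-x\|\le1}|q(x')|\,dx'\Big)^{1-\epsilon}.
$$

**Proof.** Call the integral $A$. Convolution with a kernel of order $m$ supported in the ball of radius $b\le1$ gives $|q(x)|\le C_m(b^m+b^{-n}A)$. Take $b=\min(1,A^{1/(m+n)})$ and $m$ large. ∎

### A.2 The share of units harmed

For $0<\omega<v$, the function $g$ in (3) satisfies $\mathbb Eg(z+\mathcal N(0,v))=\Phi((c-z)/\sqrt\omega)-b(z)$, where

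$$
b(z)=\frac1\pi\operatorname{Im}\int_B^\infty e^{\mathrm it(c-z)-\omega t^2/2}(1-\chi(t))\,\frac{dt}t.\tag{A.1}
$$

**Lemma A.4 (Cutoff).** *Uniformly over $B\ge2$ and over $(\omega,v)$ in a compact subset of $\{0<\omega<v\}$, one can choose $\chi$ on $(B,B+1/B]$ so that $|\chi|\le C$ and*

$$
|b(z)|\le CB^{-2-p}e^{-\omega B^2/2}|z|^p,
$$

$$
|g(y)|\le CB(1+|y|)e^{(v-\omega)B^2/8}+CB^{-2-p/2}e^{(v-\omega)B^2/2}|y|^{p/2}.
$$

**Proof.** Substitute $t=B+s/B$, and put

$$
q(s)=s+\frac{s^2}{2B^2},\qquad A(s)=\frac{e^{\mathrm isc/B-\omega q(s)}}{1+s/B^2}.
$$

The quantity $|b(z)|$ and the contribution of $t\ge B/2$ to $|g(y)|$ are at most, respectively,

$$
\frac{e^{-\omega B^2/2}}{B^2}\left|\int_0^\infty e^{-\mathrm isz/B}A(1-\chi)\,ds\right|,\qquad\frac{e^{(v-\omega)B^2/2}}{B^2}\left|\int_{-B^2/2}^1e^{-\mathrm isy/B}Ae^{vq}\chi\,ds\right|.
$$

We have $|A|\le e^{-\omega s}$ for $s\ge0$, and $|A|e^{vq}\le2e^{3(v-\omega)s/4}$ for $-B^2/2\le s\le0$. Let $m=\lceil p\rceil$. For $0\le j<m$, impose

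$$
\int_0^1s^jA\chi\,ds=\int_0^\infty s^jA\,ds,\qquad\int_0^1s^je^{vq}A\chi\,ds=-\int_{-B^2/2}^0s^je^{vq}A\,ds.
$$

The right sides are bounded. The $2m$ functions $s^j$ and $s^je^{vq}$ are linearly independent on $[0,1]$, also in the limit $B^{-2}=0$. By compactness, their Gram matrix has a bounded inverse. The equations therefore have a bounded solution $A\chi$ in their span. Since $|A|$ is bounded below on $[0,1]$, $\chi$ is bounded.

Both $A(1-\chi)$ and $Ae^{vq}\chi$ now have $m$ vanishing moments on their ranges of integration. By Taylor's theorem, the two integrals are at most $C\min(1,|z/B|^m)\le C|z/B|^p$ and $C\min(1,|y/B|^m)\le C|y/B|^{p/2}$.

For $t<B/2$, use $|\sin(t(c-y))|\le t|c-y|$. ∎

**Proof of Theorem 3.1.**

*Step 1: Upper bound.* The case $\kappa=0$ is trivial, so let $\omega>0$. Put $\Delta=\|\widehat\theta-\theta\|$. By Lemma A.1,

$$
\mathbb E\Delta\le CN^{-1/2},\qquad\mathbb P\big(\Delta>(\log N)^{-2}\big)\le C(\log N)^4/N.
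$$

Both are $O(e_N)$. Condition on the first half of the sample and suppose that $\Delta\le(\log N)^{-2}$. For large $N$, Algorithm 1 uses its third step if $\kappa\ge1$ and its fourth if $\kappa<1$.

The statistic $\widehat X$ is linear in $Y$, with coefficients smooth in $\widehat\theta$. Hence $\widehat X=\widetilde Z+\mathcal N(0,\widetilde v)$, with independent summands, $|\widetilde Z-\ell'\lambda|\le C\Delta\|\xi\|$ and $|\widetilde v-v|\le C\Delta$.

If $\kappa\ge1$, the summands of $\widehat F$ lie in $[0,1]$ and have mean $\mathbb E\Phi((c-\widetilde Z)/\sqrt{\widetilde\omega})$. Here $\widetilde\omega=\widetilde v+(\widehat\omega-\widehat v)_+=\omega+O(\Delta)$. This mean is $F+O(\Delta)$, which proves the bound.

If $\kappa<1$, put $\widetilde\omega=\widetilde v+\widehat\omega-\widehat v$. The summands have mean $\mathbb E[\Phi((c-\widetilde Z)/\sqrt{\widetilde\omega})-\widetilde b(\widetilde Z)]$, where $\widetilde b$ is (A.1) with $\widetilde\omega$ and the estimated cutoff. Replacing $\widetilde\omega$ by $\widehat\omega$ changes (A.1) by $O(\Delta)$, uniformly in $z$.

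Write $N'=N(\log N)^{-p/2}$. The estimated cutoff satisfies $B^2\asymp\log N$, and $(N')^{\widehat\omega/\widehat v}\asymp(N')^\kappa$ because $\Delta\log N\le1$. Since $\widetilde Z$ and $\widehat X$ have bounded $p$th moments, Lemma A.4 bounds the bias and the standard deviation by

$$
C\Delta+C(\log N)^{-1-p/2}(N')^{-\kappa/2}\quad\text{and}\quad CN^{-1/2}(\log N)^{-1-p/4}(N')^{(1-\kappa)/2}.
$$

Apart from $C\Delta$, both expressions equal $Ce_N$.

*Step 2: Lower bound.* Define $G_\pm$ as follows. With probability $1-\epsilon$, $\xi$ is standard normal. With probability $\epsilon\le1/2$,

$$
\lambda=\mathcal I^{-1}\ell Z/v+\lambda^\perp,
$$

where $(Y_0,\lambda^\perp)$ is standard normal on $\mathbb R\times\{\lambda:\ell'\lambda=0\}$. The variable $Z=\ell'\lambda$ is independent of $(Y_0,\lambda^\perp)$ and has density

$$
K^{-1}\varphi\big((c-z)/K\big)\,\big[1\pm\tau\sin(t(c-z))\big],\qquad0<\tau\le1,\quad Kt\ge2.
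$$

Both laws belong to $\mathcal G_p$ if $\epsilon(1+K^p)$ is small enough.

Reveal each unit's mixture component and $\lambda^\perp$ to the estimator. In the second component, $X=Z+\mathcal N(0,v)$ is then sufficient. Relative to $\tau=0$, its likelihood ratio is $1\pm m$, where $m=\tau\mathbb E_0[\sin(t(c-Z))\mid X]$. Under $\tau=0$, $Z$ given $X$ is normal with variance at least $v-v^2/K^2$. Therefore

$$
\int m^2dP_0\le\epsilon\tau^2e^{-vt^2+v^2t^2/K^2}.
$$

The inversion formula for $\Phi$ gives

$$
F_+-F_-=\frac{\epsilon\tau}\pi\int_0^\infty\Big[e^{-K^2(t-s)^2/2}-e^{-K^2(t+s)^2/2}\Big]e^{-\omega s^2/2}\frac{ds}s\ge\frac{\epsilon\tau e^{-\omega t^2/2}}{CKt}.
$$

The inequality holds because the integrand is nonnegative and we may keep only $s\in[t-1/K,t]$.

For $0<\kappa<1$, take $K=t=B$, $\tau=1$, and $\epsilon$ a small multiple of $B^{-p}$. For $\kappa\ge1$, take $K=2$, $t=1$, $\tau=N^{-1/2}$, and $\epsilon$ a small constant. In both cases Lemma A.2 applies and $F_+-F_-\ge e_N/C$. The sum of the two risks is at least $F_+-F_-$ times the overlap.

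For $\kappa=0$, let $Z$ instead be uniform on $[c-1/N,c]$ or on $[c,c+1/N]$, with $\epsilon$ a small constant. The shares differ by $\epsilon$. The laws of one observation differ by $O(1/N)$ in total variation, so the overlap is at least $(1-C/N)^N$. ∎

### A.3 Compound regret

We first change coordinates. Let $D=d+2$. The vector $(Y_0,\widehat\lambda')'$ equals $\zeta$ plus Gaussian noise with covariance $\operatorname{diag}(\sigma_U^2,\mathcal I^{-1})$. Whiten this noise by a matrix with first row $(0,\ell_0')/\sqrt{v_0}$ and last row $(1/\sigma_U,0)$.

In this subsection, $X=Z+\mathcal N(0,I_D)$ denotes the whitened vector, and we regard $G$ as the law of $Z$ when $\theta$ is fixed. The data are equivalent to $(X,E)$, where the Gaussian residual $E=R-W\widehat\lambda$ is independent of $(Z,X)$.

Put $\sigma^2=\omega_0/v_0$, so that $1+\sigma^2=1/(1-\gamma)$. The event $\psi\le c$ becomes $Z_1+\mathcal N(0,\sigma^2)\le w(X,E)$, where the normal term is independent of $(Z,X,E)$ and

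$$
w(X,E)=X_1+(c-\ell'\widehat\lambda-k'E)/\sqrt{v_0}.\tag{A.2}
$$

For a finite signed measure $h$, define

$$
f_h(x)=\int\varphi(x-z)\,h(dz),\qquad n_h(x,w)=\int\varphi(x-z)\,\Phi\Big(\frac{w-z_1}\sigma\Big)h(dz).
$$

Then $Q_G=n_G(X,w(X,E))/f_G(X)$. The function $f_h$ is entire. Lemma A.3 applies to $f_h$ and $n_h$ on real arguments whenever the total variation of $h$ is bounded.

With $\mathbf e$ the first unit vector, completing the square gives

$$
\int e^{\mathrm itw}\partial_wn_h(x,w)\,dw=\exp\Big(\mathrm itx_1-\frac{t^2}{2(1-\gamma)}\Big)f_h(x+\mathrm it\mathbf e).\tag{A.3}
$$

For $h=G-G'$, we have $(Q_G-Q_{G'})f_G=n_h-Q_{G'}f_h$. By symmetry,

$$
\big|\,|Q_G-Q_{G'}|f-|n_h|\,\big|\le|f_h|\qquad\text{for }f\in\{f_G,f_{G'}\}.\tag{A.4}
$$

Finally, let $\Lambda=\sqrt{\log N}$. Taking $a=0$, $u(y+\mathrm i\eta)=\eta-1/2$ and $\eta=1-\gamma$ in (5) shows that $\beta_r\le r\gamma/2<r/2$.

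**Proof of Theorem 3.2, upper bound.**

*Step 1: The rule.* The family $\{P_{\theta,G}:\theta\in\Theta,\ G\in\mathcal G_e\}$ contains an $N^{-2}$-net in total variation with log cardinality at most $(\log N)^C$. This follows from the usual moment argument (Ghosal and van der Vaart, 2001), as follows.

The law is Lipschitz in $\theta$, so a polynomial grid suffices for $\theta$. Conditioning $G$ on a ball of radius $C\log N$ costs at most $N^{-3}$. The Hermite expansion gives $\|f_h\|_1\le\sum_{\mathbf j}|\int z^{\mathbf j}dh|/\sqrt{\mathbf j!}$, where $\mathbf j$ runs over multi-indices. On that ball, terms of degree above a large multiple of $(\log N)^2$ total at most $N^{-3}$. The remaining moments are polylogarithmic in number and can each be rounded to a polylogarithmic number of digits.

Let $(\widetilde\theta,\widetilde G)$ maximize the likelihood of the other $N-1$ units over the net, and report $Q_{\widetilde\theta,\widetilde G}(Y_i)$ for unit $i$.

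Let $P^*$ be the net point closest to the truth. Under $P^*$, a point $P$ has likelihood at least that of $P^*$ with probability at most $e^{-(N-1)H^2(P,P^*)/2}$. The law of the sample is within $1/N$ of its law under $P^*$. A union bound shows that, with probability at least $1-2/N$,

$$
H^2(P_{\widetilde\theta,\widetilde G},P_{\theta,G})\le(\log N)^C/N.
$$

The complementary event is negligible, so we work on this event.

*Step 2: Removing the error in $\widetilde\theta$.* By Lemma A.1, $\|\widetilde\theta-\theta\|^2\le(\log N)^C/N$. Given $\zeta$, the pair $(Y,\psi)$ is Gaussian, with mean linear in $\zeta$ and with parameters smooth in $\theta$. Its covariance is nonsingular near $\theta$. By convexity, its laws under $(\widetilde\theta,\widetilde G)$ and $(\theta,\widetilde G)$ are within $C\|\widetilde\theta-\theta\|$ in Hellinger distance.

For probabilities $Q,Q'$ and densities $f,f'$,

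$$
|Q-Q'|\sqrt f\le2\big|\sqrt{Qf}-\sqrt{Q'f'}\big|+2\big|\sqrt f-\sqrt{f'}\big|.
$$

Also, $\int q^2dP\le2\int q^2dP'+2H^2(P,P')$ if $|q|\le1$. Hence

$$
\int|Q_{\widetilde\theta,\widetilde G}-Q_{\theta,\widetilde G}|^r\,dP_{\theta,G}\le N^{-r/2+o(1)},
$$

which is negligible. It remains to compare $G$ and $\widetilde G$ at the true $\theta$, where $H^2(f_G,f_{\widetilde G})\le(\log N)^C/N$.

*Step 3: A pointwise bound.* Let $h=G-\widetilde G$ and $\bar f=(f_G+f_{\widetilde G})/2$. We claim that, uniformly in $x$ and in the two distributions,

$$
\sup_w|n_h(x,w)|^r\,\bar f(x)^{1-r}\le N^{-\beta_r+o(1)}.\tag{A.5}
$$

Define $a=a(x)\ge0$ by $(2\pi)^{D/2}\bar f(x)=N^{-a^2/2}$. If $a>2$, the claim follows from $|n_h|\le2\bar f$. Suppose that $a\le2$.

As in Jiang and Zhang (2009), Jensen's inequality under the prior $(G+\widetilde G)/2$ gives, at every point,

$$
\|\nabla\log\bar f(x)\|^2\le2\log\mathbb E\big[e^{\|x-Z\|^2/2}\mid X=x\big]=\Lambda^2a(x)^2.
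$$

Thus $\Lambda a(\cdot)$ is 1-Lipschitz. It follows that $\bar f\le N^{-V_a(y)+o(1)}$ on the unit ball around $x+\Lambda y\mathbf e$, uniformly in $y$. Since $|\varphi(x+\mathrm it\mathbf e)|=e^{t^2/2}\varphi(x)$,

$$
|f_h(x+\Lambda(y+\mathrm i\eta)\mathbf e)|\le N^{\eta^2/2-V_a(y)+o(1)}.
$$

On the same ball, $\int f_h^2\le4H^2(f_G,f_{\widetilde G})\sup\bar f$. Since $V_a\le2$, the Cauchy–Schwarz inequality and Lemma A.3 give

$$
|f_h(x+\Lambda y\mathbf e)|\le N^{-1/2-V_a(y)/2+o(1)}.
$$

Consequently, for a deterministic sequence $\epsilon_N\to0$,

$$
u(z)=\max\big\{\Lambda^{-2}\log|f_h(x+\Lambda z\mathbf e)|-\epsilon_N,\,-2\big\}
$$

belongs to $\mathcal S_a$. By (5), the modulus of (A.3) is at most $N^{o(1)}A_N$ for every $t$, where

$$
A_N=N^{-\beta_r/r}\,\bar f(x)^{1-1/r}\ge N^{-2}.
$$

The modulus is also at most $Ce^{-\sigma^2t^2/2}$, so frequencies $|t|>C\Lambda$ are negligible. Fourier inversion yields $|\partial_wn_h(x,w)|\le N^{o(1)}A_N$.

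By the exponential tails, the range $|w|>C\log N$ contributes at most $N^{-2}$ to $\int|\partial_wn_h|\,dw$. Integrating over the remaining range proves (A.5).

*Step 4: Integration.* Since $f_h(x)=n_h(x,\infty)$, inequality (A.4) gives $|Q_G-Q_{\widetilde G}|\bar f\le2\sup_w|n_h|$. By (A.5), $|Q_G-Q_{\widetilde G}|^rf_G\le N^{-\beta_r+o(1)}$ for all $(x,E)$. Integrate over $\|x\|\le C\log N$ and average over $E$. The complement has probability at most $1/N$. ∎

For the lower bound, we reverse Step 3 and construct a signed measure from a subharmonic function. We use the following case of Theorem 4.4.2 of Hörmander (1990). If $\phi$ is subharmonic on $\mathbb C$ and $\int|q|^2e^{-2\phi}<\infty$, then the equation $\bar\partial s=q$ has a solution with

$$
\int|s|^2e^{-2\phi}(1+|z|^2)^{-2}\le\int|q|^2e^{-2\phi}.
$$

**Lemma A.5 (Realization).** *Fix $a\ge0$, $u\in\mathcal S_a$, $\eta_0\in\mathbb R$ and $0<\epsilon<1/2$. For large $N$, there is a real function $h$ on $\mathbb R$ such that, for real $z$ and $x$,*

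$$
|h(z)|\le C_\epsilon\min\{e^{-\epsilon z^2/4},\,N^{-a^2/2}e^{z^2/2}\},
$$

$$
|f_h(x)|\le N^{-1/2-V_a(x/\Lambda)/2}e^{-\epsilon x^2/4},\qquad|f_h(\mathrm i\Lambda\eta_0)|\ge N^{u(\mathrm i\eta_0)-O(\epsilon)}.
$$

*Here and below, the constants in $O(\epsilon)$ depend only on $(a,u,\eta_0)$.*

**Proof.** The function $u_\epsilon(z)=(1-2\epsilon)u(z)-\epsilon\operatorname{Re}(z^2)/2$ is subharmonic. It satisfies both bounds in (4) with $O(\epsilon)-\epsilon|z|^2/2$ added to their right sides.

For small $\varrho>0$, the maximum of $u_\epsilon$ over the disc of radius $\varrho$ around $z$ satisfies the same bounds with $\epsilon|z|^2/3$ in place of $\epsilon|z|^2/2$. For the first bound, this holds because the right side has local Lipschitz constant $O(1+|z|)$. For the second, use the first bound when $|y|$ is large and uniform continuity otherwise.

Put $z_0=\mathrm i\eta_0$ and $\phi=\Lambda^2u_\epsilon$. Let $\chi_0$ be smooth, equal to one near $z_0$, and supported in a disc on which $|u_\epsilon-u_\epsilon(z_0)|\le\epsilon$. Solve $\bar\partial s=\bar\partial\chi_0/(z-z_0)$ by Hörmander's theorem. Then

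$$
\Gamma=e^{\phi(z_0)}\big(\chi_0-(z-z_0)s\big)
$$

is entire, $\Gamma(z_0)=e^{\phi(z_0)}$, and $\int|\Gamma|^2e^{-2\phi}(1+|z|^2)^{-3}\le C_\epsilon N^{2\epsilon}$.

Apply the mean value inequality on discs of radius $\varrho$. After multiplying $\Gamma$ by $N^{-O(\epsilon)}$, we obtain $|\Gamma(z_0)|\ge N^{u(z_0)-O(\epsilon)}$ and, with $z=y+\mathrm i\eta$,

$$
|\Gamma(z)|\le N^{\eta^2/2-V_a(y)-\epsilon|z|^2/4},\qquad|\Gamma(y)|\le N^{-1/2-V_a(y)/2-\epsilon y^2/4}.
$$

Set $f(z)=\Gamma(z/\Lambda)$ and, for real $z$,

$$
h(z)=\int f(z+\mathrm it)\varphi(t)\,dt=\frac1{\mathrm i\sqrt{2\pi}}\int_{\operatorname{Re}z'=z}f(z')e^{(z'-z)^2/2}\,dz'.
$$

The first expression gives $|h(z)|\le C_\epsilon e^{-\epsilon z^2/4}$. Moving the contour to $\operatorname{Re}z'=0$ gives the other bound on $h$.

By Fubini's theorem and a contour shift, the Fourier transform of $h$ at $t$ is $e^{t^2/2}$ times that of $f$. Hence $f_h=f$. Finally, replace $h$ by its real or imaginary part, whichever has the larger $|f_h(\mathrm i\Lambda\eta_0)|$. ∎

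**Proof of Theorem 3.2, lower bound.** Fix $(a,u,\eta_0)$ whose objective value in (5) is less than $r/2$. Write this value as

$$
b=rL-\frac{(r-1)a^2}2,\qquad L=\frac{\eta_0^2}{2(1-\gamma)}-u(\mathrm i\eta_0).
$$

Then $L<1/2+a^2/4$. It suffices to prove a lower bound of $N^{-b-O(\epsilon)}$ per unit for all small $\epsilon$. Take $h$ from Lemma A.5.

*Step 1: A threshold that detects $h$.* Apply (A.3) in dimension one, at $x=0$ and $t=\Lambda\eta_0$. Its modulus is at least $N^{-L-O(\epsilon)}$. The integrand has Gaussian tails, so the range $|w|>C_\epsilon\Lambda$ is negligible. Integration by parts on the remaining range yields a point $|w_*|\le C_\epsilon\Lambda$ with

$$
|n_h(0,w_*)|\ge N^{-L-O(\epsilon)}.
$$

*Step 2: A distribution with a gap.* Define

$$
\nu(z)=|h(z)|+e^{-\epsilon(|z|-a\Lambda)^2/8}\mathbf 1\{|z|\ge a\Lambda\}.
$$

Integrate the second term over a unit interval of $\{|z|\ge a\Lambda\}$ nearest to $x$. This gives $f_\nu(x)\ge N^{-V_a(x/\Lambda)-o(1)}e^{-\epsilon x^2/4}$. Hence

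$$
\int\frac{f_h^2}{f_\nu}\le N^{-1+o(1)},\qquad\Big|\int h\Big|=\Big|\int f_h\Big|\le C_\epsilon N^{-1/2}.\tag{A.6}
$$

For $|x|\le1$, use the second bound on $h$ inside the gap and the boundedness of $\nu$ outside it. Together with Lemma A.5, this gives

$$
f_\nu(x)\le N^{-a^2/2+o(1)},\qquad|f_h(x)|\le N^{-1/2-a^2/4+o(1)}.\tag{A.7}
$$

*Step 3: Embedding in the panel.* Let $G_*$ be the law of $Z$ when $\zeta$ is standard normal. Because $\ell\ne0$, equation (A.2) lets us choose $\tau\in\mathbb R^D$ of norm $O(\Lambda)$ with $w(\tau,0)=\tau_1+w_*$.

The last coordinate of $\tau$ corresponds to $Y_0$ and does not enter (A.2). Set it to a large multiple of $\Lambda$. Then, on the unit ball around $\tau$, $f_{G_*}$ is smaller than any prescribed negative power of $N$, and we may neglect it there.

Let $G_\pm$ be the measure $N^{-\epsilon}(\nu\pm h)\otimes\mathcal N(0,I_{D-1})$, translated by $\tau$, plus the multiple of $G_*$ that makes the total mass one. The first part is nonnegative, and its exponential moment is at most $N^{-\epsilon}e^{O(\Lambda)}\to0$. Thus $G_\pm\in\mathcal G_e$ for large $N$. By (A.6),

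$$
\int\frac{(f_{G_+}-f_{G_-})^2}{f_{G_+}+f_{G_-}}\le N^{-1-\epsilon+o(1)},
$$

so Lemma A.2 applies.

*Step 4: Separation.* Let $\mathcal B$ be the unit ball around $(\tau,0)$ in the space of $(x,E)$. The density of $E$ is bounded below on $\mathcal B$. By Step 1, the function $n_{G_+-G_-}(x,w(x,E))$ has modulus at least $N^{-L-O(\epsilon)}$ at the center. By Lemma A.3, the integral of its modulus over $\mathcal B$ obeys a bound of the same form.

By (A.7) and $L<1/2+a^2/4$, the difference $|f_{G_+}-f_{G_-}|$ is of smaller order on $\mathcal B$ when $\epsilon$ is small. With $f_{\min}=\min(f_{G_+},f_{G_-})$, inequalities (A.4) and (A.7) give

$$
\int_{\mathcal B}|Q_{G_+}-Q_{G_-}|f_{\min}\ge N^{-L-O(\epsilon)},\qquad\int_{\mathcal B}f_{\min}\le N^{-a^2/2+o(1)}.
$$

Hölder's inequality then yields $\int_{\mathcal B}|Q_{G_+}-Q_{G_-}|^rf_{\min}\ge N^{-b-O(\epsilon)}$.

For any rule and any unit, the sum of the risks under $G_+$ and $G_-$ is at least a constant times this integral, times the overlap of the laws of the other $N-1$ units. That overlap is bounded away from zero. Let $\epsilon\downarrow0$ and then $b\downarrow\beta_r$. ∎

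### A.4 The exponents

**Proof of Theorem 3.3.** We use one fact about reflections. Suppose that a function is subharmonic in the upper half-plane, smooth near the real axis, and has a nonnegative upward derivative on that axis. Then its even extension is subharmonic on $\mathbb C$.

*Step 1: Lower bounds.* By the first constraint in (4), the objective in (5) is at least

$$
\frac{r\gamma\eta^2}{2(1-\gamma)}+\frac{a^2}2.\tag{A.8}
$$

Since $\beta_r\le r\gamma/2$, we may restrict attention to $|\eta|\le1$. There, the three-lines theorem gives $u(\mathrm i\eta)\le|\eta|-1/2$. For $r=1$, the objective is therefore at least $\gamma/2$, so $\beta_1=\gamma/2$.

For $r=2$, add the bound $u(\mathrm i\eta)\le(\eta^2-a^2)/2$. The objective is at least

$$
\frac12-|\eta|+\frac{(1+\gamma)\eta^2}{2(1-\gamma)}\ge\frac\gamma{1+\gamma}.
$$

*Step 2: Strict inequality.* For small $a>0$ and $z=y+\mathrm i\eta$ with $\eta\ge0$, let

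$$
\Psi(z)=\frac{a^3(\eta+a)}{y^2+(\eta+a)^2}+\frac{a^2}2\min\left\{1,\frac{\log|(z+\mathrm i)/(z-\mathrm i)|}{\log(1/a)}\right\}.
$$

This function is continuous, nonnegative and superharmonic. On the real axis, $|\partial_\eta\Psi|\le a+a^2/\log(1/a)<1$. Hence

$$
u(y+\mathrm i\eta)=|\eta|-\tfrac12-\Psi(y+\mathrm i|\eta|)
$$

is subharmonic.

The first term of $\Psi$ is at least $a^2/2$ on $[-a,a]$, which gives the second constraint in (4). The first constraint requires $\Psi\ge V_a(y)-(\eta-1)^2/2$. The right side is positive only if $|z-\mathrm i|<a$, and there the second term of $\Psi$ equals $a^2/2$. Thus $u\in\mathcal S_a$.

At $\eta=1-\gamma$, we have $\Psi(\mathrm i\eta)=o(a^2)$ as $a\downarrow0$. The objective equals $\gamma-a^2/2+o(a^2)$, which is less than $\gamma$ for small $a$.

*Step 3: The limit $\gamma\uparrow1$.* Let $g_0(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$, with pole at infinity. For $b>0$, put

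$$
K_b(z)=\frac1\pi\int_0^bg_0(z/s)\,ds.
$$

This is the classical extremal function for the weight $e^{-|y|/2}$ (Saff and Totik, 1997). We need the following properties, which follow from the formula and from $g_0(z)\le\log(1+2|z|)$.

- $K_b$ is continuous, nonnegative and subharmonic, and it is harmonic off the real axis.
- On the real axis, it increases in $|y|$ and satisfies $K_b(y)\le|y|/2$, with equality for $|y|\le b$.
- As $\eta\downarrow0$, $K_b(\mathrm i\eta)=\frac1\pi\int_0^b\operatorname{arsinh}(\eta/s)\,ds\sim\frac\eta\pi\log\frac1\eta$.
- For $b\le1$ and $\operatorname{Im}z\ge0$, $K_b(z)\le\frac b\pi\big[\log|z+\mathrm i|+\log(3e/b)\big]$.

By the third property, for fixed $a',b>0$ and $C\ge0$,

$$
\max_{0\le\eta\le1}\left\{2a'K_b(\mathrm i\eta)+C\eta-\frac{\eta^2}{1-\gamma}\right\}\sim\frac{a'^2}{\pi^2}(1-\gamma)\log^2\frac1{1-\gamma}.\tag{A.9}
$$

To bound $1-\beta$ from above, note that (A.8) lets us assume $a\le\sqrt2$. By symmetry, we may also assume $0\le\eta\le1$. The constraints (4) imply

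$$
u(z)\le-\frac12-\frac{a^2}4+aK_2(z)+2\operatorname{Im}z
$$

on both edges of the strip $0\le\operatorname{Im}z\le1$. The left side minus the right side is subharmonic and bounded above in the strip. By the Phragmén–Lindelöf principle, the inequality holds throughout. Hence $1-\beta$ is at most the left side of (A.9) with $a'=\sqrt2$, $b=2$ and $C=4$.

For the reverse bound, fix $0<a'<a<\sqrt2$. For $\operatorname{Im}z\ge0$, set

$$
u(z)=-\frac12-\frac{a^2}4+a'\Big[K_b(z)+\frac b\pi\big(\operatorname{Im}z-\log|z+\mathrm i|\big)\Big],
$$

and extend it evenly. The term $\operatorname{Im}z-\log|z+\mathrm i|$ has a nonnegative upward derivative on the real axis, so $u$ is subharmonic.

The bracket is at most $|y|/2$ on the real axis and at most $\frac b\pi[\log(3e/b)+|\eta|]$ everywhere. For small $b$, the first constraint in (4) therefore holds because $a^2<2$. The second holds because $a^2/4-V_a(y)/2$ is nondecreasing in $|y|$ and is at least $a'|y|/2$ near zero. Thus $u\in\mathcal S_a$.

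On the imaginary axis, the bracket is at least $K_b$. Hence $1-\beta$ is at least the left side of (A.9) with $C=0$. Letting $a'\uparrow\sqrt2$ completes the proof. ∎
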